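\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem*{notation}{Notation}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\slope}{\mathfrak s}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title[Arbitrarily Slow Mirror Descent]{Arbitrarily Slow Mirror Descent for a Polynomial Optimal Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Feng and Lu proved an $O(1/n)$ rate for mirror descent in unregularized deterministic optimal control when the terminal cost is convex and the Hamiltonian is jointly concave in state and control. We show that no rate survives if joint concavity is weakened to separate concavity, even for polynomial data. We give one explicit problem in dimension five, with dynamics $\dot x=u$, box constraints and a polynomial running cost, in which only the initial state $(\xi,0)$, $\xi\in\mathbb R^4$, is varied. For every sequence $\varepsilon_n\to0$ there are arbitrarily small $\xi$ for which the maximum principle has exactly one solution, the iterates converge to it, and the cost error is at least $\varepsilon_n$ for all large $n$. For almost every $\xi$ the error is $O(n^{-1/2})$. A variant with integer coefficients has error of exact order $(\log n)^{-21}$ for an open set of $\xi$. These statements hold for every strongly convex mirror map with Lipschitz gradient and every sufficiently small step size, provided that $\xi$ and the initial control are small in terms of the condition number of the mirror map.
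\end{abstract}

\maketitle

\section{Introduction}

Consider the problem of minimizing
\[
J(u)=\int_0^T f_t(x(t),u(t))\dd t+g(x(T)),\qquad \dot x=b_t(x,u),\qquad u(t)\in U,
\]
with Hamiltonian $\mathcal H^0_t(x,p,u)=p\cdot b_t(x,u)-f_t(x,u)$. Feng and Lu \cite{FL} analyzed the iteration that solves the state and adjoint equations and then takes a mirror step along $\nabla_u\mathcal H^0$. Without convexity, they showed that the cost decreases and that the increments tend to zero. If $g$ is convex and $\mathcal H^0$ is jointly concave in $(x,u)$, they obtained $J(u^n)-\min J=O(1/n)$. They motivate this hypothesis by its classical role in making Pontryagin's maximum principle sufficient for optimality.

One may hope to keep some rate under weaker hypotheses, and there are three natural candidates. The first is concavity of $\mathcal H^0$ in $x$ and in $u$ separately. The second is to assume outright that the maximum principle is sufficient. The third is to assume that the data are polynomial. For a polynomial on a finite-dimensional box, the {\L}ojasiewicz inequality makes the values of the projected gradient method approach their limit faster than $1/n$, with no convexity at all.

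We show that these three hypotheses together imply no rate. Take $T=1$, $g=0$ and $\dot x=u$, with $x=(y_1,y_2,z)$ and $u=(v_1,v_2,w)$ in $\mathbb C^2\times\mathbb R=\mathbb R^5$. Let $U=[-1,1]^4\times[0,1]$ and
\begin{equation}\label{eq:intro}
\begin{aligned}
f_t(x,u)={}&|(1-t)v_1+(2+i)y_1|^2+|(1-t)v_2+(2+i\sqrt2)y_2|^2\\
&+w(t-z)+(1-w)\bigl[(\re y_1)^{10}+(\re y_2-\im y_1)^{10}\bigr].
\end{aligned}
\end{equation}
This polynomial is convex in $x$ and convex in $u$. Given any sequence $\varepsilon_n\to0$, we find arbitrarily small initial states $(\xi,0)$ such that the maximum principle has a single solution $u^*$, this solution is continuous, and
\[
u^n\to u^*\ \text{in }L^2,\qquad J(u^n)-J(u^*)\ge\varepsilon_n\quad\text{for all large }n.
\]
For almost every small $\xi$, on the other hand, the error is $O(n^{-1/2})$ (Theorem~\ref{thm:A}). Slow convergence need not be confined to a null set: for a variant of \eqref{eq:intro} with integer coefficients, the error has exact order $(\log n)^{-21}$ whenever $\xi_1\ne0$ and $\re\xi_2\neq0$ (Theorem~\ref{thm:B}).

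The proofs use only a sufficient decrease condition and a relative error condition. They therefore cover all strongly convex mirror maps with Lipschitz gradient and all sufficiently small step sizes. Throughout, $\xi$ and the initial control must be small in terms of one constant of the method, which for mirror descent is the condition number of the mirror map. The initial control $u^0=0$ is always allowed. The results are lower bounds for descent methods, not oracle lower bounds, and they make no claim about methods with momentum.

The mechanism is as follows. The term $w(t-z)$ keeps $w$ close to the indicator of an interval $[0,Z]$. The two quadratic terms keep $y$ close to a pair of logarithmic spirals. The last term pushes the front $Z$ towards $1$, with a force equal to the square bracket in \eqref{eq:intro} at time $Z$. This force is never negative, but it nearly vanishes when two oscillating signals have nearly a common zero. Such coincidences can be made as close as we like by the choice of $\xi$. There are three points to settle: the front perturbs the signals, the iterates might cross a bottleneck before the signals have settled, and each delay must last until $\varepsilon_n$ has fallen below the cost at the next selected bottleneck.

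Section~\ref{sec:form} defines the two problems, and Section~\ref{sec:descent} the class of methods. In Section~\ref{sec:partial} we minimize over $v$ with the front held fixed. Section~\ref{sec:grad} proves two gradient inequalities, from which Section~\ref{sec:plateau} deduces that the cost stays on long plateaus. Section~\ref{sec:res} selects the initial states, and Section~\ref{sec:rates} contains the main theorems. One perturbation lemma is proved in Appendix~\ref{sec:app}.

\subsection*{Related work}

The closest work is \cite{FL}, which follows the variational approach developed for stochastic control in \cite{KSSZ}. Implicit variants of the method of successive approximations are studied in \cite{KSS,SS}.

In finite dimensions, descent methods for analytic and semialgebraic functions are treated in \cite{AMA,ABS}, and rates for the values are given in \cite{FGP}. This theory applies to every discretization of \eqref{eq:intro} by piecewise constant controls. Our descent conditions are modeled on those of \cite{AMA,ABS}, and Step~2 in the proof of Theorem~\ref{thm:plateau} uses their length estimate. In optimal control, Baudouin and Salomon \cite{BS} and Scagliotti \cite{Sca} proved convergence through {\L}ojasiewicz--Simon inequalities for analytic problems with a quadratic control penalty. The cost \eqref{eq:intro} is convex in $u$, but not strongly convex.

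Arbitrarily slow convergence is known for linear iterations in Hilbert space \cite{BDH}, and many pathologies can be built into smooth convex functions \cite{BP}. For a polynomial energy, Park and Pego \cite{PP} constructed nonconvergent solutions of a nonlocal gradient flow, starting from data with infinitely many tuned values. These constructions store the pathology in an infinite-dimensional object, either the objective or the starting point. Here the running cost is fixed, the starting control may be zero, and only a point of $\mathbb R^4$ depends on $(\varepsilon_n)$.

Two ideas come from outside optimization. Near-coincidences of two oscillations were used by Vijayaraghavan to produce fast-growing solutions of algebraic differential equations; see \cite{BBV} and its development in \cite{BoP}. The alternation between two transversal families of curves in Lemma~\ref{lem:select} adapts Khintchine's construction of singular pairs \cite{Khi}.

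\begin{notation}
We identify $\mathbb C$ with $\mathbb R^2$. The norm and real inner product of $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\chi_\zeta$ is the indicator of $[0,\zeta]$. We write $r=1-t$. The symbol $c_0$ denotes a small absolute constant, which is decreased finitely many times. Unless stated otherwise, $c$ and $C$ are positive absolute constants that do not depend on $c_0$.
\end{notation}

\section{Problem Formulation}\label{sec:form}

Let $V=[-1,1]^4\subset\mathbb C^2$ and $U=V\times[0,1]$. Let $\cU$ be the set of measurable controls $u=(v,w):[0,1]\to U$. The state $x=(y,z)$ solves
\[
\dot y=v,\qquad \dot z=w,\qquad y(0)=\xi\in\mathbb C^2,\qquad z(0)=0.
\]
We always assume $|\xi|<c_0$. The cost is $J(u)=\int_0^1f_t(x(t),u(t))\dd t$, where
\[
f_t(x,u)=|D_tv+By|^2+w(t-z)+(1-w)\eta(y),\qquad \eta(y)=(Py)_1^{10}+(Py)_2^{10}.
\]
We consider two choices of the data:
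\begin{align*}
(\mathbf A)\quad&D_t=\diag(r,r),&&B=\diag(2+i,\,2+i\sqrt2),&&Py=(\re y_1,\ \re y_2-\im y_1);\\
(\mathbf B)\quad&D_t=\diag(r,r^2),&&B=\diag(2+i,\,1),&&Py=(\re y_1,\ \re y_2).
\end{align*}
Problem $(\mathbf A)$ is \eqref{eq:intro}. In Problem $(\mathbf B)$, $f$ has integer coefficients. In both, $\mathcal H_t^0=p\cdot u-f_t$ is concave in $x$ and concave in $u$. Everything up to the end of Section~\ref{sec:plateau} applies to both problems.

Put $\cL y=D_t\dot y+By$ and $Z=Z(w)=\int_0^1w\dd t$. Then $J(u)=\Phi_w(v)+Q(w)$, where
\begin{align}
\Phi_w(v)&=\|\cL y\|^2+\int_0^1(1-w)\eta(y)\dd t,\notag\\
Q(w)&=\int_0^1tw\dd t-\frac{Z^2}2=\int_0^1(t-Z)(w-\chi_Z)\dd t=\int_0^1|t-Z|\,|w-\chi_Z|\dd t.\label{eq:Q}
\end{align}
Both terms are nonnegative, and $\Phi_w$ is convex. A function $\varphi$ with $0\le\varphi\le1$ satisfies $\int|t-Z|\varphi\ge\frac14(\int\varphi)^2$. Hence
\begin{equation}\label{eq:bath}
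\|w-\chi_Z\|^2\le\|w-\chi_Z\|_{L^1}\le2Q(w)^{1/2}.
\end{equation}

The solution of $\cL y^*=0$, $y^*(0)=\xi$, is
\[
y_1^*=\xi_1r^{2+i},\qquad
y_2^*=\xi_2r^{2+i\sqrt2}\ \text{ in }(\mathbf A),\qquad
y_2^*=\xi_2e^{1-1/r}\ \text{ in }(\mathbf B).
\]
In both cases $|y^*|\le C|\xi|r^2$, and $v^*=\dot y^*$ is continuous with values in $V$. Thus $u^*=(v^*,1)$ is a continuous optimal control, and $\min J=J(u^*)=0$.

\begin{remark}
The global bounds in \cite[Assumption~1]{FL} can be arranged without changing $J$ or losing separate convexity. Along admissible trajectories, $|D_tv+By|\le10$ and $z,(Py)_1,(Py)_2\in[-6,6]$. Replace $|\cdot|^2$ by a smooth convex function that agrees with it on the ball of radius $10$ and has bounded first and second derivatives. Each other term involving $x$ has the form $\alpha(w)\varphi(s)$, with $s$ linear in $x$, $\varphi$ convex, and $\alpha$ affine with values in $[0,1]$. Replace it by $\alpha(w)\tilde\varphi(s)+\psi(s)$. Here $\tilde\varphi\in C_c^\infty$ equals $\varphi$ on $[-7,7]$, and $\psi$ is convex, vanishes on $[-6,6]$, and satisfies $\psi''\in C_c^\infty$ and $\psi''\ge|\tilde\varphi''|$ outside $[-7,7]$.
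\end{remark}

\section{First Variation and Descent Sequences}\label{sec:descent}

The $L^2$ gradient of the cost is
\[
\nabla J(u)(t)=\nabla_uf_t(x(t),u(t))+\int_t^1\nabla_xf_s(x(s),u(s))\dd s=-\nabla_u\mathcal H^0_t(x(t),p(t),u(t)),
\]
where $p$ is the adjoint state. It is bounded on $\cU$, and it is Lipschitz in $L^2$ with an absolute constant $L_0\ge1$. By \eqref{eq:Q}, its $w$-component is $t-Z-\eta(y(t))$.

The \emph{slope} $\slope(u)$ is the least $s\ge0$ such that
\[
\langle\nabla J(u),u-u'\rangle\le s\|u-u'\|\qquad\text{for all }u'\in\cU.
\]
We have $\slope\le C$, and every control satisfying the maximum principle has slope zero. Varying one block at a time and using the convexity of $\Phi_w$, we get for all $(v',w')\in\cU$
\begin{align}
\Phi_w(v)-\Phi_w(v')&\le\slope(u)\|v-v'\|,\label{eq:testv}\\
\int_0^1\bigl(t-Z-\eta(y)\bigr)(w-w')\dd t&\le\slope(u)\|w-w'\|.\label{eq:testw}
\end{align}

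\begin{defn}
Let $K\ge1$. A sequence $(u^n)_{n\ge0}$ in $\cU$, with increments $d_n=\|u^{n+1}-u^n\|$, is \emph{$K$-descending} if there is $K'<\infty$ such that, for all $n$,
\begin{align}
d_n\bigl(d_n+\slope(u^{n+1})\bigr)&\le K\bigl(J(u^n)-J(u^{n+1})\bigr),\label{eq:D1}\\
\slope(u^{n+1})&\le K'd_n.\label{eq:D2}
\end{align}
\end{defn}

Such a sequence satisfies
\begin{equation}\label{eq:D3}
\slope(u^{n+1})^2\le KK'\bigl(J(u^n)-J(u^{n+1})\bigr).
\end{equation}

Let $D_h$ be the Bregman divergence of a mirror map $h$. Allowing the step size to vary, the unregularized algorithm of \cite{FL} reads
\begin{equation}\label{eq:MD}
u^{n+1}(t)=\operatorname*{arg\,min}_{\omega\in U}\bigl\{\nabla J(u^n)(t)\cdot\omega+\lambda_nD_h(\omega\mid u^n(t))\bigr\}.
\end{equation}
It preserves continuity of the control \cite[Section~4]{FL}. We need discontinuous controls only for comparison.

\begin{lemma}[Mirror descent is descending]\label{lem:MD}
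Let $h$ be $\sigma_h$-strongly convex on $U$ with $L_h$-Lipschitz gradient. Let $(\lambda_n)$ be bounded, with $\lambda_n\ge L_0/\sigma_h$. Then \eqref{eq:MD} generates a $K$-descending sequence with $K=6L_h/\sigma_h$.
\end{lemma}

\begin{proof}
The optimality condition for \eqref{eq:MD} gives
\[
\bigl\langle\nabla J(u^n)+\lambda_n(\nabla h(u^{n+1})-\nabla h(u^n)),\,u^{n+1}-u'\bigr\rangle\le0\qquad(u'\in\cU).
\]
Hence $\slope(u^{n+1})\le(L_0+\lambda_nL_h)d_n\le2\lambda_nL_hd_n$, which proves \eqref{eq:D2}. The choice $u'=u^n$ yields
\[
J(u^n)-J(u^{n+1})\ge\lambda_n\sigma_hd_n^2-\tfrac12L_0d_n^2\ge\tfrac12\lambda_n\sigma_hd_n^2.
\]
Since $\lambda_nL_h\ge1$, the left side of \eqref{eq:D1} is at most $3\lambda_nL_hd_n^2$.
\end{proof}

\section{Partial Minimization}\label{sec:partial}

Although $\cL$ degenerates at $t=1$, it controls the state and the control with H\"older exponents.

\begin{lemma}[Stability]\label{lem:stab}
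Let $v,v'$ be $V$-valued controls with states $y,y'$, and let $N=\|\cL(y-y')\|^2$. Then
\[
\|y-y'\|_\infty^3\le CN,\qquad\|v-v'\|^{10}\le CN.
\]
The same holds for each of the two components separately.
\end{lemma}

\begin{proof}
Put $e=y-y'$. We have $e(0)=0$, and the entries of $D_t$ decrease to zero at $t=1$. Integration by parts therefore gives $\langle D_t\dot e,e\rangle\ge0$. So $\langle\cL e,e\rangle\ge\|e\|^2$, and $\|e\|^2\le N$. Since $|\dot e|\le4$,
\[
|e(t)|^3\le3\int_0^1|e|^2|\dot e|\dd s\le12N.
\]
Moreover, $\|D_t\dot e\|^2\le CN$. Splitting the integral at $r=\rho$ gives $\|\dot e\|^2\le CN\rho^{-4}+16\rho$ for every $\rho>0$. Optimizing in $\rho$ gives $\|\dot e\|^2\le CN^{1/5}$.
\end{proof}

For $\zeta\in[0,1]$, the continuous convex functional $\Phi_{\chi_\zeta}$ attains its minimum over $V$-valued controls. Let $\bar v^\zeta$ be a minimizer and $\bar y^\zeta$ its state. Define
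\[
m(\zeta)=\Phi_{\chi_\zeta}(\bar v^\zeta),\qquad
G_\zeta(v)=\Phi_{\chi_\zeta}(v)-m(\zeta),\qquad
Y(\zeta)=P\bar y^\zeta(\zeta)\in\mathbb R^2.
\]
Thus $m(\zeta)$ is the least cost with the front at $\zeta$, and $Y(\zeta)$ is the signal at the front. First-order optimality and the convexity of $\eta$ give $G_\zeta(v)\ge\|\cL(y-\bar y^\zeta)\|^2$. By Lemma~\ref{lem:stab},
\begin{equation}\label{eq:growth}
\|y-\bar y^\zeta\|_\infty^3+\|v-\bar v^\zeta\|^{10}\le CG_\zeta(v).
\end{equation}
In particular the minimizer is unique.

\begin{lemma}[Size of the partial minimum]\label{lem:m}
The function $Y$ is continuous. With $\rho=1-\zeta$,
\[
m(\zeta)\le C|\xi|^{10}\rho^{21},\qquad\|\bar y^\zeta-y^*\|_\infty\le C|\xi|\rho^7,\qquad|Y(\zeta)|\le C|\xi|\rho^2.
\]
If $\rho^5\le c|\xi_1|$, then also $m(\zeta)\ge c|\xi_1|^{10}\rho^{21}$.
\end{lemma}

\begin{proof}
Since $|\Phi_{\chi_\zeta}-\Phi_{\chi_{\zeta'}}|\le C|\zeta-\zeta'|$, we have $G_\zeta(\bar v^{\zeta'})\le C|\zeta-\zeta'|$. Continuity follows from \eqref{eq:growth}.

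The first bound comes from $m(\zeta)\le\int_\zeta^1\eta(y^*)\dd t$. The second follows from Lemma~\ref{lem:stab}, because $\|\cL(\bar y^\zeta-y^*)\|^2\le m(\zeta)$. The third follows from the second.

Finally, $\re y_1^*=|\xi_1|r^2\cos(\arg\xi_1+\log r)$. Minkowski's inequality in $L^{10}$ on the interval $\rho/2\le r\le\rho$ gives
\[
m(\zeta)^{1/10}\ge c|\xi_1|\rho^{21/10}-C\rho^{71/10}.\qedhere
\]
\end{proof}

\section{Gradient Inequalities}\label{sec:grad}

If $J(u)\le c_0$, then Lemmas~\ref{lem:stab} and~\ref{lem:m} show that, for every $\zeta$,
\begin{equation}\label{eq:small}
\|y\|_\infty+\|\bar y^\zeta\|_\infty\le Cc_0^{1/3},\qquad G_\zeta(v)+Q(w)\le Cc_0.
\end{equation}
The next lemma is a {\L}ojasiewicz inequality at the level $m(\zeta)$, up to an error that is small near a bottleneck. Its constants do not depend on $\zeta$ or $\xi$.

\begin{lemma}[Gradient inequality with a defect]\label{lem:defect}
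Let $J(u)\le c_0$ and $\zeta\in[0,1]$. Set
\[
a=|\zeta-Z|+|Y(\zeta)|,\qquad\Delta=J(u)-m(\zeta).
\]
Then:
\begin{itemize}
\item[(i)] $G_\zeta(v)+Q(w)\le C\bigl(\slope(u)^{10/9}+a^{11}\bigr)$;
\item[(ii)] $-Ca^{11}\le\Delta\le C\bigl(\slope(u)^{10/9}+a^{11}\bigr)$;
\item[(iii)] if $\zeta-Z\ge|Y(\zeta)|$, then $\Delta\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $G=G_\zeta(v)$, $Q=Q(w)$ and $\slope=\slope(u)$.

\smallskip
\noindent\textit{Step 1: The coupling term.}
Let $\tilde y$ be either $y$ or $\bar y^\zeta$. Since $\bar y^\zeta$ is $2$-Lipschitz, \eqref{eq:growth} gives
\[
|P\tilde y(t)|\le C\max\{|t-Z|,\ G^{1/3},\ a\}.
\]
According to which entry is largest, $\eta(\tilde y(t))$ is at most $C\|\tilde y\|_\infty^9|t-Z|$, or $CG^{10/3}$, or $Ca^{10}$. By \eqref{eq:small},
\begin{equation}\label{eq:pointwise}
\eta(\tilde y(t))\le\tfrac1{16}|t-Z|+\tfrac1{16}G+Ca^{10}.
\end{equation}
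The same argument shows that the first term may be omitted where $|t-Z|\le a$, and that the last may be omitted where $a\le2|t-Z|$.

Let $I$ be the larger of the two values of
\[
\int_0^1\bigl(|w-\chi_Z|+|\chi_\zeta-\chi_Z|\bigr)\eta(\tilde y)\dd t.
\]
The function $\chi_\zeta-\chi_Z$ is supported where $|t-Z|\le a$. Using \eqref{eq:Q}, \eqref{eq:bath}, \eqref{eq:pointwise} and $a\le2$, we obtain
\begin{equation}\label{eq:I}
I\le\tfrac1{16}Q+\tfrac18G+Ca^{10}Q^{1/2}+Ca^{11}\le\tfrac14(G+Q)+Ca^{11}.
\end{equation}

\smallskip
\noindent\textit{Step 2: Proof of (i).}
We have
\[
\Phi_w(v)-\Phi_w(\bar v^\zeta)=G+\int_0^1(\chi_\zeta-w)\bigl(\eta(y)-\eta(\bar y^\zeta)\bigr)\dd t.
\]
So \eqref{eq:testv} and \eqref{eq:growth} give $G\le C\slope G^{1/10}+2I$. Next, \eqref{eq:testw} with $w'=\chi_Z$ and \eqref{eq:bath} give $Q\le C\slope Q^{1/4}+I$. Adding these and using \eqref{eq:I} and $Q\le1$,
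\[
\tfrac14(G+Q)\le C\slope\,(G+Q)^{1/10}+Ca^{11}.
\]
Young's inequality yields (i).

\smallskip
\noindent\textit{Step 3: Proof of (ii) and (iii).}
By definition,
\[
\Delta=G+Q+\int_0^1(\chi_\zeta-w)\eta(y)\dd t.
\]
The integral has absolute value at most $I$, so (ii) follows from \eqref{eq:I} and (i).

Suppose now that $\zeta-Z\ge|Y(\zeta)|$. The integrand is nonnegative on $[0,\zeta]$. For $t>\zeta$ we have $a\le2(t-Z)$ and $\chi_\zeta-w=-|w-\chi_Z|$. By \eqref{eq:pointwise} without its last term, the integral is at least $-(G+Q)/16$. This proves (iii).
\end{proof}

In the other direction, the slope can be small only where the signal at the front is small.

\begin{lemma}[Controls of small slope]\label{lem:smallslope}
If $J(u)\le c_0$, then
\[
|Y(Z)|^{10}\le C\slope(u)^{2/3},\qquad J(u)\le C\bigl((1-Z)^{21}+\slope(u)^{2/3}\bigr).
\]
\end{lemma}

\begin{proof}
Put $\slope=\slope(u)$ and $\ell=\min\{1-Z,\ \eta(y(Z))/3\}$. By \eqref{eq:small}, the function $t\mapsto\eta(y(t))$ is $1$-Lipschitz. Hence
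\[
Z-t+\eta(y(t))\ge\eta(y(Z))-2\ell\ge\ell\qquad(0\le t\le Z+\ell).
\]
Let $\nu=\int_0^{Z+\ell}(1-w)\dd t$, so that $\nu\ge\ell$. Taking $w'=\max\{w,\chi_{Z+\ell}\}$ in \eqref{eq:testw} gives $\ell\nu\le\slope\nu^{1/2}$. Therefore $\ell\le\slope^{2/3}$.

If $\ell=1-Z$, the first claim follows from Lemma~\ref{lem:m}. Otherwise $\eta(y(Z))\le3\slope^{2/3}$. Then \eqref{eq:growth} and Lemma~\ref{lem:defect}(i), with $\zeta=Z$, give
\[
|Y(Z)|^{10}\le C\bigl(\eta(y(Z))+G_Z(v)^{10/3}\bigr)\le C\bigl(\slope^{2/3}+|Y(Z)|^{11}\bigr).
\]
The last term is absorbed because $|Y|\le Cc_0$. The second claim follows from the first, Lemma~\ref{lem:defect}(ii) with $\zeta=Z$, and Lemma~\ref{lem:m}.
\end{proof}

\begin{lemma}[Convergence without a rate]\label{lem:conv}
Suppose that $Y$ has no zero in $[0,1)$. Then $u^*$ is the only control of slope zero. Every $K$-descending sequence with $J(u^0)\le c_0$ satisfies $J(u^n)\to0$ and $\|u^n-u^*\|\to0$.
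\end{lemma}

\begin{proof}
For any $u\in\cU$, Lemma~\ref{lem:stab} and the definition of $Z$ give
\begin{equation}\label{eq:dist}
\|v-v^*\|^{10}\le CJ(u),\qquad\|w-1\|^2\le1-Z.
\end{equation}
Let $\slope(u)=0$. By \eqref{eq:testv}, $\Phi_w(v)\le\Phi_w(v^*)\le C|\xi|^{10}$, so $\|y\|_\infty\le C|\xi|$. By \eqref{eq:testw} with $w'=\chi_Z$, also $Q(w)\le C|\xi|^{10}$. Hence $J(u)\le c_0$, and Lemma~\ref{lem:smallslope} gives $Y(Z)=0$. It follows that $Z=1$, then that $J(u)=0$, and so $u=u^*$.

Along a $K$-descending sequence, $\slope(u^n)\to0$ by \eqref{eq:D3}. Lemma~\ref{lem:smallslope} and the continuity of $Y$ give $Z(w^n)\to1$ and then $J(u^n)\to0$. Now apply \eqref{eq:dist}.
\end{proof}

\section{Energy Plateaus}\label{sec:plateau}

We now show that a descending sequence needs a long time to pass a point where $Y$ is small, regardless of the bottlenecks it has met before.

\begin{theorem}[Energy plateaus]\label{thm:plateau}
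For each $K\ge1$ there is $R_K\in(0,c_0)$ with the following property. Let $(u^n)$ be $K$-descending, with $|\xi|\le R_K$ and $\|u^0\|\le R_K$. Then $J(u^0)\le c_0$, and for every $\zeta\in[\frac12,1]$,
\[
J(u^n)\ge m(\zeta)\qquad\text{whenever}\qquad(n+8)\,|Y(\zeta)|\le1.
\]
\end{theorem}

\begin{proof}
We have $J_0:=J(u^0)\le CR_K$ and $Z(w^0)\le R_K$. So we may assume that $Z(w^0)\le\frac14$ and that $J_0$ is as small as we wish in terms of $K$. By \eqref{eq:D1}, $J(u^n)\le J_0\le c_0$ for all $n$. Set
\[
\epsilon=|Y(\zeta)|,\qquad\delta_n=\zeta-Z(w^n),\qquad\Delta_n=J(u^n)-m(\zeta).
\]
Then $\delta_n\le1$ and $|\delta_{n+1}-\delta_n|\le d_n$. Let $M=C_1K$, where $C_1\ge1$ is an absolute constant fixed in Step~2. We prove by induction that
\begin{equation}\label{eq:ind}
\delta_n\ge\frac2{n+8},\qquad\Delta_n\ge0,\qquad M\Delta_n^{1/10}\le\delta_n
\end{equation}
for all $n$ with $(n+8)\epsilon\le1$. For $n=0$ this follows from $\delta_0\ge\frac14$, Lemma~\ref{lem:defect}(iii) and $\Delta_0\le J_0$. Assume \eqref{eq:ind} and $(n+8)\epsilon\le1$, so that $\delta_n\ge2\epsilon$.

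\smallskip
\noindent\textit{Step 1: The front cannot jump.}
The lower bound in Lemma~\ref{lem:defect}(ii) gives $\Delta_{n+1}\ge-C(\delta_n+d_n)^{11}$, and \eqref{eq:ind} gives $\Delta_n\le\delta_n^{10}$. By \eqref{eq:D1},
\[
d_n^2\le KJ_0\le1,\qquad d_n^2\le K(\Delta_n-\Delta_{n+1})\le CK(\delta_n+d_n)^{10}.
\]
A weighted geometric mean of these bounds is $d_n^2\le CKJ_0^{3/5}(\delta_n+d_n)^4$. For small $J_0$ it follows that
\[
d_n\le\tfrac18(\delta_n+d_n)^2\le\tfrac14\delta_n^2+\tfrac14d_n,
\]
so $d_n\le\delta_n^2/3$. Consequently
\[
\delta_{n+1}\ge\tfrac23\delta_n\ge\epsilon,\qquad\frac1{\delta_{n+1}}\le\frac1{\delta_n}+\frac12.
\]
This proves the first inequality in \eqref{eq:ind} for $n+1$. The second follows from Lemma~\ref{lem:defect}(iii).

\smallskip
\noindent\textit{Step 2: The excess cost keeps pace with the front.}
Since $\delta_{n+1}\ge\epsilon$, Lemma~\ref{lem:defect}(ii) shows that either
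\[
\Delta_{n+1}\le C\delta_{n+1}^{11}\qquad\text{or}\qquad0<\Delta_{n+1}^{9/10}\le C\slope(u^{n+1}).
\]
In the first case we also have $\Delta_{n+1}\le J_0$. So $\Delta_{n+1}^{1/10}\le CJ_0^{1/110}\delta_{n+1}\le\delta_{n+1}/M$ for small $J_0$, as required.

In the second case we claim that
\begin{equation}\label{eq:length}
d_n\le M\bigl(\Delta_n^{1/10}-\Delta_{n+1}^{1/10}\bigr).
\end{equation}
If $\Delta_{n+1}\ge\Delta_n/2$, concavity and \eqref{eq:D1} give
\[
\Delta_n^{1/10}-\Delta_{n+1}^{1/10}\ge\frac{\Delta_n-\Delta_{n+1}}{10\Delta_n^{9/10}}\ge\frac{d_n\,\slope(u^{n+1})}{CK\,\slope(u^{n+1})}=\frac{d_n}{CK}.
\]
If $\Delta_{n+1}<\Delta_n/2$, the left side is at least $c\Delta_n^{1/10}\ge c\Delta_n^{1/2}\ge cd_n/\sqrt K$. So \eqref{eq:length} holds for a suitable $C_1$. It implies
\[
\delta_{n+1}-M\Delta_{n+1}^{1/10}\ge\delta_n-M\Delta_n^{1/10}\ge0,
\]
which completes the induction.
\end{proof}

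\begin{defn}
A \emph{small-data descent sequence} for $\xi$ is a sequence that, for some $K\ge1$, is $K$-descending and satisfies $|\xi|\le R_K$ and $\|u^0\|\le R_K$.
\end{defn}

By Lemma~\ref{lem:MD}, mirror descent generates such a sequence as soon as $|\xi|$ and $\|u^0\|$ are small in terms of $L_h/\sigma_h$. The required smallness does not depend on the step sizes.

\section{Resonant Initial States}\label{sec:res}

This section concerns Problem $(\mathbf A)$. We write $Y_\xi$ and $m_\xi$ to show the dependence on the initial state. The \emph{resonant set} is
\[
\Sigma=\{\xi:\ |\xi|<c_0,\ Y_\xi(\zeta)=0\text{ for some }\zeta\in[0,1)\}.
\]
In logarithmic time $S\ge0$, put
\[
W(S,\xi)=e^{2S}Y_\xi(1-e^{-S}),\qquad\Omega_S=\diag\bigl(e^{-iS},e^{-i\sqrt2S}\bigr).
\]
If the front did not perturb the signals, $W(S,\xi)$ would equal $P\Omega_S\xi$. The perturbation is small in the Lipschitz norm.

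\begin{lemma}[Perturbation of the spirals]\label{lem:pert}
We have $W(S,\xi)=P\Omega_S\bigl(\xi+E(S,\xi)\bigr)$, where $E$ has the following property. For every $S_0\ge0$, its supremum and its Lipschitz constant on $\{S\ge S_0,\ |\xi|<c_0\}$ are at most $\frac12e^{-16S_0}$.
\end{lemma}

The proof is in Appendix~\ref{sec:app}.

\begin{lemma}[Typical initial states]\label{lem:typical}
The set $\Sigma$ has Lebesgue measure zero. For almost every $\xi$ there is $c_\xi>0$ such that $|Y_\xi(\zeta)|^{10}\ge c_\xi(1-\zeta)^{21}$ on $[0,1]$.
\end{lemma}

\begin{proof}
For fixed $S$, the map $\xi\mapsto\Omega_S(\xi+E(S,\xi))$ is bi-Lipschitz with constant $2$, and $P$ has rank two. So $\{\xi:|W(S,\xi)|\le\epsilon\}$ has measure at most $C\epsilon^2$. Also $W$ is $C$-Lipschitz in $S$. Taking an $\epsilon$-net of $[j,j+1]$, we find that
\[
\Bigl\{\xi:\ \min_{j\le S\le j+1}|W(S,\xi)|\le\epsilon\Bigr\}
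\]
has measure at most $C\epsilon$ for $0<\epsilon\le1$. Letting $\epsilon\to0$ shows that $\Sigma$ is null. The Borel--Cantelli lemma with $\epsilon=e^{-j/10}$ shows that $\inf_Se^{S/10}|W(S,\xi)|>0$ for almost every $\xi\notin\Sigma$. This is the second claim.
\end{proof}

We next construct states that avoid $\Sigma$ but come extremely close to resonance. Let
\[
\mathcal C=\{\xi:\ 0<|\xi_1|<|\xi_2|,\ |\xi|<c_0\}.
\]

\begin{lemma}[Nearly resonant initial states]\label{lem:select}
Let $\varepsilon_n\to0$. There is a dense set of $\xi\in\mathcal C\setminus\Sigma$ with the following property. For every sufficiently large $n$, some $\zeta\in[\frac12,1)$ satisfies
\[
(n+8)|Y_\xi(\zeta)|\le1\qquad\text{and}\qquad m_\xi(\zeta)\ge\varepsilon_n.
\]
\end{lemma}

\begin{proof}
We may assume that $(\varepsilon_n)$ is positive and nonincreasing. Fix $\bar\xi\in\mathcal C\setminus\Sigma$. We keep $\xi_1=\bar\xi_1$ and choose $\xi_2$ in an arbitrarily small disc about $\bar\xi_2$.

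\smallskip
\noindent\textit{Step 1: Resonances lie on nearly straight curves.}
Let $\sigma_k=\arg\xi_1+\frac\pi2+k\pi$. By Lemma~\ref{lem:pert}, the first component of $W$ is $|\xi_1|\cos(S-\arg\xi_1)$, up to an error that tends to zero in the Lipschitz norm as $S\to\infty$. Hence its large zeros are exactly one point $S_k(\xi_2)$ near each $\sigma_k$, and $S_k-\sigma_k\to0$ in the Lipschitz norm on the disc. Define
\[
\psi_k(\xi_2)=(-1)^{k+1}W_2(S_k(\xi_2),\xi).
\]
Since $\im(e^{-i\sigma_k}\xi_1)=(-1)^{k+1}|\xi_1|$, we have
\begin{equation}\label{eq:psi}
\psi_k(\xi_2)=\re(e^{-i\theta_k}\xi_2)-|\xi_1|+o(1),\qquad\theta_k=\sqrt2\,\sigma_k+(k+1)\pi,
\end{equation}
again in the Lipschitz norm. Every tail of $(\theta_k)$ is dense modulo $2\pi$.

Put $\zeta_k=1-e^{-S_k(\xi_2)}$. By Lemma~\ref{lem:m}, for large $k$ there are numbers $\mu_k>0$, independent of $\xi_2$, such that
\begin{equation}\label{eq:mu}
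\zeta_k\ge\tfrac12,\qquad|Y_\xi(\zeta_k)|\le|\psi_k(\xi_2)|,\qquad m_\xi(\zeta_k)\ge\mu_k.
\end{equation}
From now on only such $k$ are considered.

\smallskip
\noindent\textit{Step 2: The curves form two transversal families.}
As $0<|\xi_1|<|\bar\xi_2|$, the equation $\re(e^{-i\theta}\bar\xi_2)=|\xi_1|$ has exactly two solutions $\theta^\pm$ modulo $2\pi$, and they differ modulo $\pi$. So
\[
X^\pm=\re\bigl(e^{-i\theta^\pm}(\xi_2-\bar\xi_2)\bigr)
\]
are affine coordinates. We measure distances in the maximum norm of these coordinates. Say that a function $\psi$ has \emph{type} $\pm$ if $\psi-X^\pm$ is $\frac14$-Lipschitz. By \eqref{eq:psi}, there is $\beta>0$ such that $\psi_k$ has type $\pm$ whenever $k$ is large and $\theta_k$ is within $\beta$ of $\theta^\pm$ modulo $2\pi$.

A sufficiently small closed square $O$ centered at $\bar\xi_2$ has the following properties.
\begin{itemize}
\item[(a)] If $q\in O$ and $(\xi_1,q)\in\Sigma$, then $q$ is a zero of some $\psi_k$ of type $+$ or $-$.
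\item[(b)] For every $q\in O$ and each type, $\psi_k(q)\to0$ along a sequence of indices $k\to\infty$ of that type.
\item[(c)] Two functions $\psi^+,\psi^-$ of opposite types have at most one common zero in $O$. If $|\psi^\pm(q)|\le\epsilon$ and $O$ contains the closed ball of radius $2\epsilon$ about $q$, they have a common zero in that ball.
\end{itemize}
For (a), recall that $\bar\xi\notin\Sigma$. By continuity, shrinking $O$ excludes zeros of $W$ with $S$ in any prescribed bounded interval. So $\psi_k(q)=0$ for some large $k$, and \eqref{eq:psi} forces $\theta_k$ to be within $\beta$ of $\theta^+$ or $\theta^-$. For (b), the equation $\re(e^{-i\theta}q)=|\xi_1|$ has a solution within $\beta/2$ of each of $\theta^\pm$, and we let $\theta_k$ approach it. For (c), apply the contraction principle to the $\frac14$-Lipschitz map $X\mapsto X-(\psi^+,\psi^-)(X)$.

The function $X^\pm-\text{const}$ has type $\pm$. Using such functions in (c) gives two further facts. A zero of a typed function in the interior of $O$ is never isolated. Also, by (b), some typed $\psi_k$ has a zero in the interior of $O$.

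\smallskip
\noindent\textit{Step 3: Alternating between the families.}
We construct indices $k_1<k_2<\cdots$ of alternating types, integers $n_1<n_2<\cdots$, and closed squares $O=O_1\supset O_2\supset\cdots$, such that $\varepsilon_{n_j}\le\mu_{k_j}$ and $\psi_{k_j}$ has a zero in the interior of $O_j$. Step~2 provides $k_1$, and we then choose $n_1$.

Suppose that stage $j$ is complete. Let $F_j$ be the union of the zero sets in $O$ of those $\psi_k$, $k\le k_j$, whose type is opposite to that of $\psi_{k_j}$. This set is closed, and by (c) it contains only finitely many zeros of $\psi_{k_j}$. Hence $\psi_{k_j}$ has a zero in the open set $\operatorname{int}O_j\setminus F_j$. By (b) and (c), there are an index $k_{j+1}>k_j$ of the opposite type and a point $q$ of this open set with
\[
\psi_{k_j}(q)=\psi_{k_{j+1}}(q)=0.
\]
Choose $n_{j+1}>n_j$ with $\varepsilon_{n_{j+1}}\le\mu_{k_{j+1}}$. Then choose a closed square $O_{j+1}\subset O_j\setminus F_j$ centered at $q$, so small that
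\begin{equation}\label{eq:tiny}
(n_{j+1}+8)\,|\psi_{k_j}|\le1\qquad\text{on }O_{j+1}.
\end{equation}

Let $\xi_2\in\bigcap_jO_j$. The types alternate and $k_j\to\infty$, so the zero set in $O$ of every typed $\psi_k$ lies in some $F_j$. By (a), $\xi\notin\Sigma$. Finally, let $n_j\le n\le n_{j+1}$. By \eqref{eq:mu} and \eqref{eq:tiny}, the point $\zeta=\zeta_{k_j}$ satisfies $(n+8)|Y_\xi(\zeta)|\le1$ and $m_\xi(\zeta)\ge\varepsilon_{n_j}\ge\varepsilon_n$.
\end{proof}

\section{Convergence Rates}\label{sec:rates}

Recall that $\min J=0$, so that $J(u^n)$ is the cost error.

\begin{theorem}[No rate of convergence]\label{thm:A}
Consider Problem $(\mathbf A)$ with $|\xi|<c_0$.
\begin{itemize}
\item[(i)] If $\xi$ lies outside the null set $\Sigma$, then $u^*$ is the only control satisfying the maximum principle. Every small-data descent sequence converges to $u^*$ in $L^2$, and $J(u^n)\to0$.
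\item[(ii)] Let $\varepsilon_n\to0$ be arbitrary. There is a subset of $\mathcal C\setminus\Sigma$, dense in $\mathcal C$, with the following property. For each $\xi$ in it there is $n_0$ such that every small-data descent sequence for $\xi$ satisfies
\[
J(u^n)\ge\varepsilon_n\qquad\text{for all }n\ge n_0.
\]
\item[(iii)] For almost every $\xi$, every small-data descent sequence satisfies $J(u^n)=O(n^{-1/2})$.
\end{itemize}
\end{theorem}

The set $\mathcal C$ accumulates at the origin. Part (ii) therefore applies to every mirror map and every choice of step sizes allowed in Lemma~\ref{lem:MD}, started for instance from $u^0=0$.

\begin{proof}
Part (i) follows from Lemmas~\ref{lem:conv} and~\ref{lem:typical}. Part (ii) follows from Lemma~\ref{lem:select} and Theorem~\ref{thm:plateau}, since $\mathcal C\setminus\Sigma$ is dense in $\mathcal C$.

For (iii), let constants depend on $\xi$, $K$ and $K'$. Lemmas~\ref{lem:smallslope} and~\ref{lem:typical} give $J(u^n)\le C\slope(u^n)^{2/3}$. By \eqref{eq:D3} and monotonicity,
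\[
nJ(u^{2n})^3\le C\sum_{k=n+1}^{2n}\slope(u^k)^2\le CJ(u^n).
\]
So the numbers $\gamma_j=2^{j/2}J(u^{2^j})$ satisfy $\gamma_{j+1}^3\le C\gamma_j$, and they are bounded. Monotonicity extends the bound to all $n$.
\end{proof}

In Problem $(\mathbf B)$ the second signal is flat at $t=1$. Every late zero of the first signal is then a bottleneck, and $\xi$ need not be tuned.

\begin{theorem}[An exact logarithmic rate]\label{thm:B}
Consider Problem $(\mathbf B)$ with $|\xi|<c_0$, $\xi_1\ne0$ and $\re\xi_2\ne0$. Then $u^*$ is the only control satisfying the maximum principle. Every small-data descent sequence converges to $u^*$ in $L^2$ and satisfies
\[
\frac{c'}{(\log n)^{21}}\le J(u^n)\le\frac{C'}{(\log n)^{21}}\qquad\text{for all large }n.
\]
Here $c'>0$ depends only on $\xi$, and $C'$ depends only on $\xi$, $K$ and $K'$.
\end{theorem}

\begin{proof}
Write $\rho=1-\zeta$. The minimization of $\Phi_{\chi_\zeta}$ splits into its two components. Comparing the second with $y_2^*$ and using Lemma~\ref{lem:stab},
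\[
\|\bar y_2^\zeta-y_2^*\|_\infty^3\le C\int_\zeta^1(\re y_2^*)^{10}\dd t\le C|\re y_2^*(\zeta)|^{10}.
\]
Since $|y_2^*|\le c_0$, it follows that
\begin{equation}\label{eq:flat}
\tfrac12|\re\xi_2|\,e^{1-1/\rho}\le|Y_2(\zeta)|\le\tfrac32|\re\xi_2|\,e^{1-1/\rho}\le e^{-1/\rho}.
\end{equation}
So $Y$ has no zero in $[0,1)$, and Lemma~\ref{lem:conv} gives uniqueness and convergence.

\smallskip
\noindent\textit{Step 1: Lower bound.}
By Lemma~\ref{lem:m}, $Y_1$ is continuous and
\[
Y_1(\zeta)=|\xi_1|\rho^2\cos(\arg\xi_1+\log\rho)+O(\rho^7).
\]
For large $n$ it therefore has a zero $\zeta$ with
\[
\frac{e^{-2\pi}}{\log(n+8)}\le\rho\le\frac1{\log(n+8)}.
\]
By \eqref{eq:flat}, $(n+8)|Y(\zeta)|\le1$. Theorem~\ref{thm:plateau} and Lemma~\ref{lem:m} give
\[
J(u^n)\ge m(\zeta)\ge c|\xi_1|^{10}(\log n)^{-21}.
\]

\smallskip
\noindent\textit{Step 2: Upper bound.}
Let constants depend on $\xi$, $K$ and $K'$. By \eqref{eq:D3}, some $k\le n$ has $\slope(u^k)\le Cn^{-1/2}$. Lemma~\ref{lem:smallslope} gives $|Y(Z(w^k))|^{10}\le Cn^{-1/3}$. By \eqref{eq:flat}, $1-Z(w^k)\le C/\log n$ for large $n$. The second bound in Lemma~\ref{lem:smallslope} now yields
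\[
J(u^n)\le J(u^k)\le C(\log n)^{-21}.\qedhere
\]
\end{proof}

\begin{remark}
Since $J(u)\le C\|u-u^*\|$, the lower bounds also apply, up to a constant, to the error in the control. They concern the case $\tau=0$ of \cite{FL}. For $\tau>0$ and $h(u)=\frac12|u|^2$, the polynomial running cost $f-\tau h$ has regularized functional $J^\tau=J$, so the same conclusions hold for it. In that problem, however, only the regularized Hamiltonian is concave in $u$.
\end{remark}

\appendix

\section{Proof of the Perturbation Lemma}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
Let $\zeta=1-e^{-S}$. Substitute $r=e^{-\sigma}$ and $y=e^{-2\sigma}\Omega_\sigma\alpha(\sigma)$. Then $\alpha(0)=\xi$ and $\cL y=e^{-2\sigma}\Omega_\sigma\alpha'$, so
\begin{equation}\label{eq:logtime}
\Phi_{\chi_\zeta}(v)=\int_0^\infty e^{-5\sigma}|\alpha'|^2\dd\sigma+\int_S^\infty e^{-21\sigma}\eta(\Omega_\sigma\alpha)\dd\sigma.
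\end{equation}
Let $\Gamma(s,\alpha)$ be the gradient of $\alpha\mapsto\eta(\Omega_s\alpha)$. On $|\alpha|\le2c_0$ it is bounded by $Cc_0^9$ and is $Cc_0^8$-Lipschitz in $\alpha$. On the set of continuous $\alpha:[0,\infty)\to\mathbb C^2$ with $\|\alpha\|_\infty\le2c_0$, define
\[
(\mathcal T_S\alpha)(\sigma)=-\frac1{10}\int_S^\infty\bigl(e^{5\min\{\sigma,s\}}-1\bigr)e^{-21s}\,\Gamma(s,\alpha(s))\dd s.
\]
The kernel is at most $e^{-16s}$. So for $S,S'\ge S_0$, with $\kappa=Cc_0^8e^{-16S_0}$,
\[
\|\mathcal T_S\alpha\|_\infty\le\kappa c_0,\qquad
\|\mathcal T_S\alpha-\mathcal T_{S'}\tilde\alpha\|_\infty\le\kappa\bigl(\|\alpha-\tilde\alpha\|_\infty+|S-S'|\bigr).
\]
By the contraction principle, $\alpha=\xi+\mathcal T_S\alpha$ has a unique solution $\alpha=\alpha_{S,\xi}$ in this set. On $\{S\ge S_0\}$, the map $(S,\xi)\mapsto\alpha_{S,\xi}-\xi$ is bounded by $\kappa$ and is $C\kappa$-Lipschitz in the supremum norm. Differentiating the equation gives
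\begin{equation}\label{eq:EL}
2e^{-5\sigma}\alpha'(\sigma)=-\int_{\max\{\sigma,S\}}^\infty e^{-21s}\,\Gamma(s,\alpha(s))\dd s,
\end{equation}
so $\|\alpha'\|_\infty\le C\kappa$.

We check that $\alpha$ describes the minimizer. The associated control is $v=e^{-\sigma}\Omega_\sigma(\alpha'-B\alpha)$. It is bounded by $Cc_0$, so it takes values in $V$. Any other admissible state corresponds to some $\alpha+\varphi$ with $\varphi(0)=0$ and $|\varphi(\sigma)|\le Ce^{2\sigma}$. By \eqref{eq:EL} and integration by parts, the first variation of \eqref{eq:logtime} in the direction $\varphi$ is
\[
\lim_{\sigma\to\infty}2e^{-5\sigma}\alpha'(\sigma)\cdot\varphi(\sigma).
\]
This expression is $O(e^{-19\sigma})$, so the limit is zero. By convexity and uniqueness, $v=\bar v^\zeta$.

It follows that $W(S,\xi)=P\Omega_S\alpha_{S,\xi}(S)$. Set $E(S,\xi)=\alpha_{S,\xi}(S)-\xi$. On $\{S\ge S_0\}$, the supremum and the Lipschitz constant of $E$ are at most $C\kappa$. For small $c_0$ this is at most $\frac12e^{-16S_0}$.
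\end{proof}

\end{document}
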